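# On the closed-loop cost of move blocking in shrinking horizon predictive control

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

In the Shrinking horizon Blocking Predictive Control (SBPC) of Farooqi, Fagiano and Colaneri [1], the predicted input is constant on a few blocks, but it is recomputed at every sample. The applied input is therefore not blocked. This manuscript asks how much of the cost of blocking survives in the nominal closed loop.

With the fixed block boundaries of [1], almost all of it survives unless the input chatters. We prove this for nonlinear problems with Lipschitz data and softened state constraints, solved to global optimality (Theorem 1).

With moving boundaries, almost none of it need survive. We determine the best possible order of the loss for minimum-energy transfers of controllable single-input linear plants $\dot x=Ax+Bu$ of order $n\ge2$. We assume that there are no inequality constraints, that the horizon is shorter than half the period of every oscillatory mode, and that the boundaries do not depend on the state. For sampling period $h$ and a sufficiently large budget of $N$ blocks, the worst-case relative loss has the following exact orders.

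| Block boundaries | $\det A=0$ | $\det A\neq0$ |
|---|---|---|
| fixed and equally spaced, as in [1] | $N^{-2}$ | $N^{-2}$ |
| best schedule that only adds boundaries | $h^2+N^{-4}$ | $h^2+N^{-4}$ |
| best schedule of any kind | $h^2$, already with $n$ blocks | $h^2+N^{-4}$ |

The term $h^2$ is the cost of sampling, which the unblocked controller also pays. The bottom left entry comes from an identity: if the plant has an integrator, $n$ blocks placed at generalized Radau nodes reproduce the optimal feedback law exactly (Theorem 2).

## 2 Motivating application: a train with two moves

Consider a simplified version of the train in [1], with position $x_1$, speed $x_2$ and dynamics $\dot x_1=x_2$, $\dot x_2=u$. The train must stop at $x_f$ at time $t_f$, and the cost is $\int u^2dt$. With time to go $\tau$, the optimal feedback is the classical law
$$u=\frac{6(x_f-x_1)}{\tau^2}-\frac{4x_2}{\tau}.\tag{1}$$

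Now allow two blocks, of lengths $\lambda$ and $\tau-\lambda$. The terminal constraint determines both moves, and the first one is
$$u=\frac{2(x_f-x_1)}{\lambda\tau}-\Big(\frac1\lambda+\frac1\tau\Big)x_2 .\tag{2}$$
For $\lambda=\tau/3$, both gains in (2) agree with those in (1).

Take $x_f=t_f=1$ and a start from rest at the origin, so that the optimal cost is 12. Two equal, fixed blocks give a plan of cost 16, and the closed loop also costs 16. Two blocks in the ratio $1:2$ give a worse plan, of cost 18. However, if this ratio is restored at every sample, the closed-loop cost tends to 12 as $h\to0$ (Theorem 3). The cost of the plan is thus a poor guide to the choice of blocks.

## 3 Problem abstraction and SBPC with fixed boundaries

Let $h=t_f/k_f$ and consider the problem
$$\min_{\mathbf u\in U^{k_f}}J(\mathbf u)=h\sum_{k=0}^{k_f-1}\ell(x(k),u(k))+\Phi(x(k_f)),\qquad x(k+1)=x(k)+h\,\varphi(x(k),u(k)),\tag{3}$$
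with $x(0)$ given. Taking for $\Phi$ a multiple of the distance to the terminal set gives the multi-objective relaxation of [1, Section 4.2]. Path constraints on the state, if any, enter as penalties in $\ell$.

**Assumption 1.** The set $U$ is compact, possibly finite. Changing one entry of $\mathbf u$ by $\delta$ changes $J$ by at most $\Lambda h|\delta|$, where $|\cdot|$ is the Euclidean norm. □

By Gronwall's inequality, this holds with $\Lambda$ independent of $h$ when $\varphi,\ell,\Phi$ are Lipschitz.

Earlier work on move blocking mainly concerns feasibility, stability and the region of attraction [2,3]. For shrinking horizons, recursive feasibility is obtained by keeping the tail of the previous plan admissible [1,4,5]. Schitz, Dauer and Mercorelli [5] do so while splitting blocks, and they observe numerically that the closed loop recovers much of the open-loop loss. Bini and Buttazzo [6] optimize the switching instants of an input that is applied as planned, where the loss is of order $N^{-2}$. Shin and Zavala [7] justify grids that are fine near the present time by decay of sensitivity.

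The principle that the closed-loop loss is quadratic in the error of the cost-to-go is also known [8,9], and it underlies our $N^{-4}$ upper bound. We are not aware of earlier versions of the conservation property, the exact patterns, or the lower bounds proved below.

### 3.1 Conservation of the planned cost

Let $k_f=NL$ and put the boundaries at the multiples of $L$, as in [1]. A sequence is *admissible at time $k$* if it begins with the applied inputs $u(0),\dots,u(k-1)$ and is constant on what remains of each block. SBPC computes a minimizer $\mathbf u^k$ of $J$ among these sequences and applies its entry $u(k)$.

Write $J_k=J(\mathbf u^k)$. Then $J_0$ is the cost of the first plan, and $J_{\rm cl}=J_{k_f-1}$ is the closed-loop cost.

**Theorem 1.** Let Assumption 1 hold and let the minimizers be global. Then
$$0\le J_0-J_{\rm cl}\le\Lambda h\sum_{0<k<k_f,\ L\nmid k}|u(k)-u(k-1)|.\tag{4}$$
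If moreover $U$ is convex and $J(\mathbf u)-\sigma h\sum_k|u(k)|^2$ is convex for some $\sigma>0$, then
$$J_0-J_{\rm cl}\le\frac{\Lambda^2t_f}{\sigma}\,\frac{1+\ln L}{L}.\tag{5}$$

**Proof.** The sequence $\mathbf u^{k-1}$ is admissible at time $k$, so $J_k\le J_{k-1}$. If $L\mid k$, then $\mathbf u^k$ is admissible at time $k-1$ and equality holds.

Otherwise, let $\delta_k=u(k)-u(k-1)$ and replace the entry $u(k-1)$ of $\mathbf u^k$ by $u(k)$. The resulting sequence is admissible at time $k-1$, hence
$$J_{k-1}-J_k\le\Lambda h|\delta_k|.\tag{6}$$
Summing over $k$ gives (4).

In the convex case, $\mathbf u^k$ and $\mathbf u^{k-1}$ differ by $\delta_k$ on the $r$ samples left in the current block. Strong convexity and the optimality of $\mathbf u^k$ give $\sigma hr|\delta_k|^2\le J_{k-1}-J_k$. Together with (6), this yields $J_{k-1}-J_k\le\Lambda^2h/(\sigma r)$. Sum over $r=1,\dots,L-1$ and over the $N$ blocks, and use $Nh=t_f/L$. ■

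**Remark 1.** The input may change considerably while the cost hardly does. Take $\varphi=1$, $x(0)=0$, $\ell=(u-x)^2$, $\Phi=0$ and $U=[0,t_f]$. The applied input is the mean of $x$ over the rest of the block. Each block contributes $h^3L(L^2-1)/12$ to $J_0$ and $h^3L(L-1)(2L-1)/24$ to $J_{\rm cl}$, so
$$\frac{J_0-J_{\rm cl}}{J_0}=\frac{3}{2(L+1)},\qquad L\ge2.$$
Thus (5) is sharp in $L$ up to the logarithm. In this example, more frequent re-optimization recovers a smaller share of the loss.

**Remark 2.** For finite $U$, as with the discrete handle positions in [1], the gain in (4) is at most a constant times $h$ times the number of input switches. Chattering can indeed produce a gain. Take $U=\{0,1\}$, $\varphi=u$, $x(0)=0$, $\ell=0$, $\Phi=|x-t_f/2|$ and $N=1$. The controller keeps $|x(k)-kh/2|\le h/2$, so $J_{\rm cl}\le h/2$, whereas $J_0=t_f/2$.

## 4 Moving-boundary SBPC approaches: algorithms and properties

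Theorem 1 suggests letting the boundaries change with time. We study this for the problem
$$\min\int_0^{t_f}u^2\,dt\quad\text{subject to}\quad\dot x=Ax+Bu,\quad x(0)=x_0,\quad x(t_f)=x_f .\tag{7}$$

**Assumption 2.** The input is scalar, $(A,B)$ is controllable, $n\ge2$, and every eigenvalue $\mu$ of $A$ satisfies $t_f|\operatorname{Im}\mu|<\pi$. □

This assumption holds throughout the section. It does not restrict $t_f$ when the eigenvalues are real. The letters $c,C$ denote positive constants that depend only on $A,B,t_f$ and may change from line to line.

At time $t$, write $\tau=t_f-t$. Inner products and norms are those of $L^2(t,t_f)$, and $\|\cdot\|_\infty$ is the supremum on $[t,t_f]$. Define the $n$-dimensional space
$$\mathcal V=\{s\mapsto\xi^Te^{-As}B:\ \xi\in\mathbb R^n\}.$$
Two inputs lead to the same terminal state exactly when their difference is orthogonal to $\mathcal V$. Hence the optimal input from a given state is the unique feasible $p\in\mathcal V$, and every $p\in\mathcal V$ arises from some state. Every feasible $u$ satisfies $\|u\|^2=\|p\|^2+\|u-p\|^2$.

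Let $K=K_t\in\mathcal V$ be the kernel defined by
$$\langle K,v\rangle=v(t)\quad\text{for all }v\in\mathcal V .$$
A *pattern* is a partition $t=s_0<s_1<\dots<s_j=t_f$. We denote by $P$ the operator that averages over its blocks. The *plan* is the feasible blocked input of least norm.

The following lemma collects the tools we need. Part (a) is classical in the theory of Chebyshev systems [10,11].

**Lemma 1.**

(a) Let $\mathcal Z$ be $\mathcal V$ or $\mathcal V'=\{v':v\in\mathcal V\}$. A nonzero element of $\mathcal Z$ has fewer than $\dim\mathcal Z$ zeros in $[0,t_f]$. Any set of fewer than $\dim\mathcal Z$ points of $(0,t_f)$ is the zero set of an element whose zeros are all simple. If $\det A\ne0$, then $\mathcal V'=\mathcal V$. If $\det A=0$, then $1\in\mathcal V$ and $\dim\mathcal V'=n-1$.

(b) For $v\in\mathcal V$, we have $\|v\|_\infty\le C\tau^{-1/2}\|v\|$ and $\|v'\|_\infty\le C\tau^{-3/2}\|v\|$. Moreover, $\|v\|$ is at most $C$ times the norm of $v$ on the second half of $[t,t_f]$. The function $\tau K(t+\tau z)$ is smooth in $(z,\tau)\in[0,1]\times[0,t_f]$. At $\tau=0$ it equals
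$$K^\circ(z)=\sum_{j=0}^{n-1}(2j+1)\mathcal L_j(1-2z),$$
where $\mathcal L_j$ are the Legendre polynomials.

(c) With at least $n$ blocks, $P$ is injective on $\mathcal V$, and from every state the plan exists and has the form $u=Pv$ with $v\in\mathcal V$. With at most $n$ blocks, there is at most one feasible blocked input.

(d) Suppose that all blocks have length at most $H$, and that the pattern refines one with $n$ blocks of length at least $\theta\tau$. Then the plan satisfies
$$\|u-Pp\|_\infty\le C_\theta H^2\tau^{-1}\|p'\|_\infty .$$

**Proof.** (a) Let $\chi$ be the characteristic polynomial of $A$ and let $\partial=d/ds$. Then $\mathcal V=\ker\chi(-\partial)$. The space $\mathcal V'$ is the kernel of the same operator, with one factor $\partial$ removed if $\det A=0$.

A quadratic factor $(\partial-a)^2+b^2$ annihilates $y=e^{as}\cos b(s-t_f/2)$, which is positive on $[0,t_f]$. This factor therefore equals $(\partial-2a+y'/y)(\partial-y'/y)$. So the operator is a product of real first-order factors.

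The kernel of the $j+1$ rightmost factors has dimension $j+1$. By Rolle's theorem, its nonzero elements have at most $j$ zeros, counted with multiplicity. Both statements on zeros follow.

(b) In the variable $z=(s-t)/\tau$, the monic differential equation of $\mathcal V$ has coefficients polynomial in $\tau$. It reduces to $v^{(n)}=0$ at $\tau=0$. The rescaled space thus has a basis that is smooth on $[0,1]\times[0,t_f]$. The claims follow from equivalence of norms, compactness, and the expression of $K$ through the inverse Gram matrix.

(c) If $Pv=0$, then $v$ vanishes inside each block, so $v=0$ by (a) when there are at least $n$ blocks. Hence there is a unique $v\in\mathcal V$ with $\langle Pv,y\rangle=\langle p,y\rangle$ for all $y\in\mathcal V$.

Any other feasible blocked input differs from $Pv$ by a blocked function orthogonal to $\mathcal V$, and thus to $P\mathcal V$. So $Pv$ is the plan. With exactly $n$ blocks, $P\mathcal V$ contains all blocked functions, which gives uniqueness. A pattern with fewer blocks can be refined to one with $n$ blocks.

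(d) By (c) and compactness in the rescaled variable, $\|Py\|^2\ge c_\theta\|y\|^2$ on $\mathcal V$. For $y=v-p$,
$$\|Py\|^2=\langle p-Pp,\,y-Py\rangle\le\tau H^2\|p'\|_\infty\|y'\|_\infty .$$
Now (b) gives $\|y\|_\infty\le C_\theta H^2\tau^{-1}\|p'\|_\infty$, and $u-Pp=Py$. ■

The polynomial $K^\circ$ has degree $n-1$. On $[0,1]$ it has a strict maximum at $z=0$, with negative slope there, and $|K^\circ(1)|=n$. By Lemma 1(b), we can therefore fix $\tau_0\in(0,t_f]$ such that, for $\tau\le\tau_0$,
$$K^{(n-1)}\ne0\text{ on }[t,t_f],\qquad K'(t)<0,\qquad K<K(t)\text{ on }(t,t_f],\qquad\tau|K(t_f)|\ge\tfrac32 .\tag{8}$$
Let $W_0$ be the set of times with $\tau_0/2\le\tau\le\tau_0$.

### 4.1 Exact blocking patterns

For a pattern with at least $n$ blocks, define $\kappa\in\mathcal V$ by $\langle\kappa,Pv\rangle=(Pv)(t)$ for all $v\in\mathcal V$. The first move of the plan then satisfies
$$u(t)-p(t)=u(t)-\langle K,u\rangle=\langle\kappa-K,p\rangle .\tag{9}$$
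Put $\varepsilon=\|\kappa-K\|$. We call the pattern *exact* if $\varepsilon=0$, that is, if its first move is optimal from every state. For all $v\in\mathcal V$,
$$E(v):=(Pv)(t)-\langle K,Pv\rangle\quad\text{satisfies}\quad|E(v)|\le\varepsilon\|v\|.\tag{10}$$

**Theorem 2.** Let Assumption 2 hold.

(i) If $\det A=0$, then at every $t<t_f$ there is exactly one exact pattern with $n$ blocks. Its boundaries $s_1,\dots,s_n$ are the zeros in $(t,t_f]$ of
$$Q(s)=\int_s^{t_f}K .$$

(ii) If $\det A\ne0$ and $\tau\le\tau_0$, no pattern is exact. For $t\in W_0$, every pattern with between $n$ and $N$ blocks has $\varepsilon\ge cN^{-2}$.

**Proof.** (i) Since $1\in\mathcal V$, we have $Q(t)=1$. Integration by parts gives
$$\langle Q,v'\rangle=-v(t)+\langle K,v\rangle=0\quad\text{for all }v\in\mathcal V.$$
If $Q$ changed sign fewer than $n-1$ times, Lemma 1(a) would give a nonzero $v'$ with $Qv'\ge0$, a contradiction. So $Q$ has at least $n$ zeros, including $t_f$.

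Between consecutive zeros of $Q$ lies a zero of $K$, and $K$ has at most $n-1$ zeros. Hence $Q$ has exactly $n$ zeros, and all are simple.

With $n$ blocks, every blocked function is the plan from some state. If its values are $u_1,\dots,u_n$, summation by parts in (9) gives
$$u(t)-p(t)=\sum_{i=1}^{n-1}Q(s_i)(u_i-u_{i+1}).\tag{11}$$
This vanishes for all values exactly when every $Q(s_i)$ is zero.

(ii) Let $g$ equal $1/(s_1-t)$ on the first block and zero elsewhere, and set
$$D(s)=\int_s^{t_f}(K-PK+g).$$
Then $D(t)=1$ and $D(s_i)=0$ for $i\ge1$. Inside each block, $D''=-K'$. Integration by parts gives $E(v)=\langle D,v'\rangle$.

The function $D$ is analytic and not identically zero on each closed block, so it has finitely many zeros. Suppose that it changes sign $j$ times. After each sign change there is an interval between adjacent zeros, which lies within one block. Somewhere on that interval $D''$ has the sign opposite to $D$. Hence $K'$ has at least $j-1$ zeros.

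By (8) and Rolle's theorem, $K'$ has at most $n-2$ zeros, so $j\le n-1$. Since $\mathcal V'=\mathcal V$, Lemma 1(a) provides $v\in\mathcal V$ with $\|v\|=1$, $v'\neq0$ and $Dv'\ge0$. By (10),
$$\varepsilon\ge\int_t^{t_f}|D|\,|v'|>0 .$$

Now let $t\in W_0$. The function $K'v'$ is analytic and not identically zero. By compactness in $(t,v)$, there is an interval of length $c$ on which $|K'|\ge c$ and $|v'|\ge c$. The boundaries cut this interval into at most $N$ pieces.

On a piece $[a,a+l]$, integrate $D''$ against $(s-a)^2(a+l-s)^2$ and integrate by parts twice. This gives $\int|D|\ge cl^3$ on the piece. Finally, $\sum l^3\ge cN^{-2}$ by convexity. ■

**Remark 3.** For a chain of $n$ integrators, $\tau K=K^\circ$ in the variable $z$, and
$$Q=\tfrac12(\mathcal L_n+\mathcal L_{n-1})(1-2z).$$
Its zeros are the nodes of the right Radau quadrature rule. They are $1/3$ and $1$ for $n=2$, which explains Section 2. For $n=3$ they are $(4\pm\sqrt6)/10$ and $1$. The number of blocks is minimal, since fewer than $n$ moves cannot meet the terminal constraint from every state.

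### 4.2 Radau and nested SBPC strategies

We return to sampled operation, with $t_k=kh$, $\tau_k=t_f-t_k$ and $k_f\ge n$. A *schedule* assigns to each $k$ a pattern with boundaries on the sampling grid, independently of the state. The first move of each plan is applied for one sample.

A schedule is *admissible* if a plan exists at every step, from every $x_0$. It is *nested* if every boundary is kept until it is reached. The schedules of [1,5] are nested.

Let $J^*$ be the optimal value of (7), and define the loss of an admissible schedule as
$$\rho=\sup_{x_0:\ J^*>0}\frac{J_{\rm cl}-J^*}{J^*}.$$
In both algorithms below, $r=k_f-k$ is the number of remaining samples.

**Algorithm 1.** *Radau SBPC strategy, for $\det A=0$.*

1. If $r\le n$, leave all moves free. Otherwise, round the zeros of $Q$ to the nearest grid points. If this does not give $n$ nonempty blocks, take any $n$ blocks on the grid.
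2. Compute the plan and apply its first move.
3. Increase $k$ and return to step 1. □

**Algorithm 2.** *Nested SBPC strategy, for $N\ge4n+1$.*

1. Let $m$ be the least of $1,2,4,\dots$ with $r\le(N-1)m$. Put boundaries at $t_k+h$ and at the points $t_f-jmh>t_k$, $j\ge0$.
2. Compute the plan and apply its first move.
3. Increase $k$ and return to step 1. □

Algorithm 2 uses at most $N$ blocks. It is nested because $m$ runs through nonincreasing powers of two.

To analyze a schedule, let $p_k\in\mathcal V$ be the optimal input from the state reached at $t_k$. Put $e_k=u(k)-p_k$ on $[t_k,t_{k+1}]$ and $q_k=p_{k+1}-p_k$. The function equal to $e_k$ on this sample and to $q_k$ afterwards is a difference of feasible inputs, so it is orthogonal to $\mathcal V$. Applying Pythagoras' theorem at each step gives
$$J_{\rm cl}-J^*=\sum_{k=0}^{k_f-1}\int_{t_k}^{t_{k+1}}e_k^2+\sum_{k=0}^{k_f-2}\int_{t_{k+1}}^{t_f}q_k^2 .\tag{12}$$

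**Theorem 3.** Let Assumption 2 hold. Both algorithms define admissible schedules. If $\det A=0$, Algorithm 1 has $\rho\le Ch^2$. For any $\det A$, Algorithm 2 has $\rho\le C(h^2+N^{-4})$ whenever $N\ge N_0$, where $N_0$ depends only on $A,B,t_f$.

**Proof.** Both algorithms use at least $n$ blocks while $r\ge n$, and both leave all moves free when $r\le n$. A plan therefore exists by Lemma 1(c) for $r\ge n$, and its tail remains feasible afterwards.

For the analysis, when $r<n$ we cut the last sample into $n-r+1$ equal blocks. By Lemma 1(c), this does not change the plan.

Let $M_k=\|p_k'\|_\infty$. Put $\nu=0$ for Algorithm 1 and $\nu=N^{-2}$ for Algorithm 2. We first show that
$$\sup|e_k|\le C(h+\nu\tau_k)M_k.\tag{13}$$
Since $p_k$ varies by at most $hM_k$ over one sample, it suffices to bound $e_k(t_k)$.

Consider Algorithm 1. The zeros of $Q$ are simple, so in the variable $z$ they depend continuously on $\tau\in[0,t_f]$. The blocks of the exact pattern thus have length at least $c\tau$, and rounding can fail only if $r\le C$. In all cases, the blocks used have length at least $c\tau$, and their boundaries lie within $Ch$ of the zeros of $Q$.

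Since $\|K\|_\infty\le C/\tau$, we obtain $|Q(s_i)|\le Ch/\tau$. Lemma 1(d) with $H=\tau$ gives $|u_i-u_{i+1}|\le C\tau M_k$. Now (11) yields (13).

Consider Algorithm 2, and let $H=mh$. If $m\ge2$, then $H<2\tau/(N-1)\le\tau/(2n)$. Whenever $H\le\tau/(2n)$, the boundaries nearest to the points $t+i\tau/n$ define $n$ blocks of length at least $\tau/(2n)$. In the remaining case $r<2n$, and all blocks have length at least $c\tau$.

So Lemma 1(d) applies with a fixed $\theta$. The first block has length at most $h$, hence $|e_k(t_k)|\le C(h+H^2/\tau)M_k$. This gives (13).

Next, for $r\ge2$, test the orthogonality stated before (12) against $q_k$:
$$\int_{t_{k+1}}^{t_f}q_k^2=-\int_{t_k}^{t_{k+1}}e_kq_k .$$
Lemma 1(b) then gives
$$\|q_k\|\le Ch\tau_k^{-1/2}\sup|e_k|,\qquad\|q_k'\|_\infty\le Ch\tau_k^{-2}\sup|e_k| .$$
With (13), it follows that $M_{k+1}\le(1+Cr^{-2}+C\nu r^{-1})M_k$. Therefore $M_k\le CM_0(t_f/\tau_k)^{C\nu}$.

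Choose $N_0$ so that this exponent is at most $1/4$. By (12) and $M_0^2\le CJ^*$,
$$J_{\rm cl}-J^*\le C\sum_kh\sup|e_k|^2\le C(h^2+\nu^2)M_0^2\sum_kh\tau_k^{-1/2}\le C(h^2+\nu^2)J^* .\qquad\blacksquare$$

### 4.3 Lower bounds for all schedules

The next result shows that neither order in Theorem 3 can be improved. In particular, removing the term $N^{-4}$ requires both an integrator and a schedule that is not nested.

**Theorem 4.** Let Assumption 2 hold. Every admissible schedule has $\rho\ge ch^2$. If it uses at most $N$ blocks, and if $\det A\ne0$ or the schedule is nested, then also $\rho\ge cN^{-4}$.

**Proof.** We use the following elementary fact. If $|f'|\ge c$ on an interval of length $c$, then the squared $L^2$ distance from $f$ to any function with $j$ constant pieces is at least $c'j^{-2}$. Indeed, a piece of length $l$ within that interval contributes at least $c^2l^3/12$.

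We have $J_{\rm cl}-J^*=\|u_{\rm cl}-p_0\|^2$, and the applied input $u_{\rm cl}$ has $k_f$ pieces. Any fixed nonconstant $p_0$ therefore gives $\rho\ge ch^2$. For the second claim we may assume that $\rho$ is below a small constant, and then $h$ is small too.

*Step 1: the loss controls the gain errors.* Fix a compact interval $W\subset[0,t_f)$. We show that, for small $\rho$, the patterns at times $t_k\in W$ have at least $n$ blocks and
$$h\sum_{t_k\in W}\varepsilon(t_k)^2\le C_W\,\rho .\tag{14}$$

The map $p_0\mapsto p_k$ is linear. On $[t_k,t_f]$, the function $p_k-p_0$ is the orthogonal projection of $u_{\rm cl}-p_0$ onto $\mathcal V$, so its norm is at most $(\rho J^*)^{1/2}$. The norms on $\mathcal V$ associated with $[0,t_f]$ and $[t_k,t_f]$ are uniformly equivalent for $t_k\in W$. For small $\rho$, the map is thus close to the identity and has a bounded inverse.

In particular, every state occurs at time $t_k$, so admissibility requires at least $n$ blocks.

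Let $p_0$ run through an orthonormal basis of $\mathcal V$. By (9), $\varepsilon(t_k)^2$ is at most $C_W$ times the sum of $e_k(t_k)^2$ over this basis. Moreover,
$$h\,e_k(t_k)^2\le2\int_{t_k}^{t_{k+1}}e_k^2+C_Wh^3 .$$
Summing, and using (12) and $h^2\le C\rho$, gives (14).

If $\det A\neq0$, then (14) with $W=W_0$ and Theorem 2(ii) finish the proof. From now on, $\det A=0$ and the schedule is nested.

*Step 2: an accurate pattern has a boundary away from $t_f$.* There is $\tau_1\in(0,\tau_0/4]$ such that
$$t\in W_0\text{ and }\varepsilon\le c\quad\Longrightarrow\quad s_1\le t_f-2\tau_1 .\tag{15}$$
To see this, let $a=(P\kappa)(t)$. Taking $v=1$ and $v=\kappa$ in the definition of $\kappa$ gives $\int_t^{t_f}\kappa=1$ and $\|P\kappa\|^2=a$. Since $P\kappa=a$ on the first block,
$$\int_{s_1}^{t_f}P\kappa\,(P\kappa-a)=0 .$$
Here $s_1<t_f$, because $n\ge2$. If $\varepsilon$ and $t_f-s_1$ were both small, then $\tau a$ would be close to 1, and $\tau P\kappa$ would be close to $\tau K(t_f)$ on $(s_1,t_f]$. By (8) the integrand would be positive, a contradiction.

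*Step 3: two competing errors.* Let $W$ be the set of times with $\tau_1\le\tau\le\tau_0$. Let $\lambda(t)$ be the length of the first block at time $t$, and define
$$\alpha(t)=\|K-PK\|^2,\qquad b(t,\lambda)=K_t(t)-\frac1\lambda\int_t^{t+\lambda}K_t .$$
Since $\|K\|^2=K(t)$, we have $E(K)=\alpha-b$. By (10), (8) and the elementary fact above, on $W$,
$$|\alpha(t)-b(t,\lambda(t))|\le C\varepsilon(t),\qquad\alpha(t)\ge cN^{-2},\qquad c\lambda\le b(t,\lambda)\le C\lambda .\tag{16}$$

By nestedness, a function that is blocked at time $t$ is still blocked at any later time $t'$. Also, $K_t$ is Lipschitz in $t$ on $W$. Hence
$$\sqrt{\alpha(t')}\le\sqrt{\alpha(t)}+C(t'-t).\tag{17}$$

Finally, $b$ is smooth, with $b(t,0)=0$ and $\partial_\lambda b(t,0)=-K'(t)/2>0$. So there are $\gamma,\lambda_0>0$ such that $\partial_\lambda b\ge2\gamma$ and $|\partial_tb|\le\gamma$ for $\lambda\le\lambda_0$. For $t,t+d\in W$ with $d>0$, this gives
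$$b(t+d,\lambda')\le b(t,\lambda)-\gamma d\qquad\text{if }0<\lambda'\le\lambda-d\text{ and }\lambda\le\lambda_0.\tag{18}$$

Thus $b$ decreases as the first block is used up, and accuracy forces $\alpha$ to follow it. The last step shows that $\alpha$ would then become negative.

*Step 4: contradiction.* Suppose that $\rho\le w^6N^{-4}$, where $w>0$ is a small constant. The constants below do not depend on $w$. We have $h\le Cw^3N^{-2}$. By (14), every subinterval of $W$ of length $w^2$ contains a grid time with $\varepsilon\le Cw^2$, and
$$h\sum_{t_k\in W}\varepsilon(t_k)\le Cw^3N^{-2}.\tag{19}$$

Take such a grid time $t^\circ$ in $W_0$. By (15), its first boundary $\beta$ is at most $t_f-2\tau_1$. If $\beta-t^\circ\le w^2$, put $t^*=t^\circ$. Otherwise, choose a grid time $t^*\in[\beta-w^2,\beta)$ with $\varepsilon\le Cw^2$.

Nestedness gives $\lambda(t^*)\le w^2$. By (16) and (17), $\alpha\le Cw^2$ at all grid times in $[t^*,t^*+2w]\subset W$.

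Let $d$ be a multiple of $h$ between $wN^{-2}/2$ and $wN^{-2}$. We claim that every grid time $t\in[t^*,t^*+w]$ satisfies
$$\gamma d\le\alpha(t)-\alpha(t+d)+C\big(\varepsilon(t)+\varepsilon(t+d)\big).\tag{20}$$
There are three cases.

- If $d<\lambda(t)\le\lambda_0$, nestedness gives $\lambda(t+d)\le\lambda(t)-d$, and (20) follows from (16) and (18).
- If $\lambda(t)\le d$, then $\alpha-b\ge cN^{-2}-Cd\ge d$ at time $t$.
- If $\lambda(t)>\lambda_0$, then $b-\alpha\ge c\lambda_0-Cw^2\ge d$ at time $t$.

In the last two cases, (16) gives $d\le C\varepsilon(t)$, while (17) gives $\alpha(t+d)\le\alpha(t)+Cd$. So (20) holds there too.

Multiply (20) by $h$ and sum over these grid times. The terms in $\alpha$ telescope, leaving at most $d/h$ positive terms. With (19), we obtain
$$\gamma dw\le Cw^2d+Cw^3N^{-2}\le C'w^2d .$$
This is false for small $w$. ■

It remains to place the original schedule of [1] on the same scale, now with a hard terminal constraint.

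**Proposition 1.** Let Assumption 2 hold, let $k_f=NL$ with $N\ge n$, and use $N$ equal, fixed blocks. Let $J_0$ be the cost of the first plan. Then
$$0\le J_0-J_{\rm cl}\le C_N\,\frac{1+\ln L}{L}\,J_0 ,$$
where $C_N$ does not depend on $L$ or $x_0$. For all sufficiently large $N$ and all $L$, we have $cN^{-2}\le\rho\le CN^{-2}$.

**Proof.** We follow the proof of Theorem 1 at a time $k$ with $L\nmid k$. If at most $n$ blocks remain, the plan does not change, by Lemma 1(c).

Otherwise, the plans at times $k-1$ and $k$ both have the form $Pv$. Their values on the last $n$ blocks determine $v$ and are at most $C_NJ_0^{1/2}$ in magnitude. So both plans are bounded by $C_NJ_0^{1/2}$.

Replacing $u(k-1)$ by $u(k)$ moves the terminal state by at most $Ch|\delta_k|$. This can be undone by changing the last $n$ blocks by at most $C_Nh|\delta_k|$. Hence (6) holds with $\Lambda=C_NJ_0^{1/2}$, and the rest of that proof applies with $\sigma=1$.

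Let $H=t_f/N$. For large $N$, Lemma 1(d) gives $J_{\rm cl}-J^*\le J_0-J^*\le CH^2J^*$.

For the lower bound we may assume that $\rho$ is small. The estimates (16) hold on $W_0$ for any $\det A$. There $\alpha\le CH^2$, so $\varepsilon\ge c\lambda-CH^2$. At half or more of the instants of each block, $\lambda\ge H/2$. For large $N$, (14) therefore gives $\rho\ge cH^2$. ■

**Remark 4.** By Theorems 3 and 4, the unblocked controller has a loss of order $h^2$. To match this order, the schedule of [1] needs a number of blocks proportional to $k_f$. The best nested schedule needs a number proportional to $\sqrt{k_f}$. With an integrator, Algorithm 1 needs only $n$.

**Remark 5.** Algorithm 2 keeps the tail of the previous plan admissible, so it remains recursively feasible under inequality constraints, by the argument of [1, Proposition 1]. Algorithm 1 has no such guarantee. The cost estimates of this section do not cover active inequality constraints, several inputs, or state-dependent boundaries.
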